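\documentclass[conference,a4paper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{makecell}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}
\title{Order-Optimal One-Shot Multi-access Coded Caching for Every Topology of Bounded Access Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-access coded caching has mostly been analyzed one topology at a time. We give one formula for all topologies in which a user accesses at most $z$ caches, with cache sizes allowed to differ. The formula, called the {\it shadow density} $\rho$, is computed by a flow problem. An uncoded placement that ignores the topology, followed by one-shot delivery, achieves rate at most $(z+1)\rho$. Conversely, suppose there are at least as many files as users, and the caches of each user have total size at most a fraction $1-\delta$ of the library. Then every one-shot scheme whose placement is uncoded, or codes each packet separately, has rate at least $\rho$ times a positive constant depending only on $z$ and $\delta$. This determines, up to such a constant, the best rate of placement delivery arrays on every topology, and the best topology for any number of users and equal caches. For equal caches below explicit size thresholds, we also prove order-optimality among all schemes on the networks of cross resolvable designs, and among all linear schemes of the same characteristic on networks defined by bounded-degree polynomials over a finite field. On some of the latter the cut-set bound is loose by a polynomial factor.
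\end{abstract}

\section{INTRODUCTION}
\label{sec1}
Coded caching \cite{MaN} uses prefetched content to make one broadcast symbol useful to many users. In the multi-access version, introduced in \cite{HKD}, each user reads several caches. That work connects users to consecutive caches on a cycle, a topology that is still being studied \cite{WWCC}.

Katyal, Muralidhar and Rajan \cite{KMR} took the connections from cross resolvable designs (CRDs) instead. With $z$ caches per user they obtained coding gain $2^z$ while supporting many more users than caches. This made the topology itself a design parameter. Later papers proposed further symmetric topologies, each with its own scheme \cite{MKR,BE,CWEC}, and Brunero and Elia \cite{BE} asked which topology gives the largest gain. Behind this lies a more basic question: which property of a topology determines its rate? We answer both questions up to a constant factor, for bounded access degree and one-shot schemes.

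\subsection{Multi-access Coded Caching - System Model}
A server holds $N$ files $W_1,\dots,W_N$, each consisting of $F$ packets from a finite alphabet. It reaches $K$ users over an error-free broadcast link. There are $b$ caches, and cache $c$ has size $\gamma_cN$ files, where $\gamma_c\in(0,1)$ is rational. User $u$ reads the caches in its {\it access set} $S_u\subseteq[b]$. The access sets are arbitrary and may be repeated. When all caches have the same size $M$, we write $\gamma=M/N$ and $t=b\gamma$.

The caches are filled before the demands are known. User $u$ then requests file $W_{d_u}$, and must recover it without error from its caches and the broadcast. The rate $R$ is the worst-case length of the broadcast, in files. We assume throughout that $N\ge K$ and that, for some $\delta>0$,
\begin{equation}
\label{assume}
|S_u|\le z,\qquad \sum_{c\in S_u}\gamma_c\le 1-\delta\qquad\text{for all }u.
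\end{equation}
Some margin $\delta$ is needed, because with $z$ caches per user and $\gamma=1/z$ an MDS code gives rate zero.

In the next two definitions the size of a function is the logarithm of the size of its range, measured in packets.

\begin{defn}
A placement is {\it packetwise} if cache $c$ stores, for each packet $p$ of the library, a function of that packet alone. The size of this function is denoted by $x_c(p)\ge 0$, so that $\sum_p x_c(p)\le\gamma_cNF$.
\end{defn}

\begin{defn}
Let the broadcast be a list of symbols, where symbol $\sigma$ has size $\ell_\sigma$ and is a function of a set $P_\sigma$ of packets. Fix an integer $L\ge1$. A symbol is {\it usable} by $u$ if $u$ can recover all but at most $L$ packets of $P_\sigma$ from its caches. The delivery is {\it $L$-sparse} if, for every demand vector, each user can decode from its caches and its usable symbols.
\end{defn}

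A {\it one-shot scheme} is a packetwise placement with a $1$-sparse delivery. We write $R^*_{\rm os}$ for the infimum of the rates of one-shot schemes, over all $F$. This class contains every scheme given by a placement delivery array (PDA) \cite{YCTC} with uncoded placement, including those of \cite{MaN,KMR,MKR,BE,CWEC}. It also allows a packet to be spread over the caches by an MDS code. The placement may depend on the topology and may treat the files differently.

\subsection{Schemes for Symmetric Topologies}
With dedicated caches, the Maddah-Ali--Niesen (MaN) scheme \cite{MaN} has rate $K(1-\gamma)/(1+K\gamma)$. Shared caches, where $z=1$ and access sets repeat, are treated in \cite{PUE}.

The {\it CRD network} of \cite{KMR} has $r\ge z$ classes of $q$ caches, and one user for each choice of $z$ caches from distinct classes. Its special case $q=1$ is the {\it combinatorial network}. There the Muralidhar--Katyal--Rajan (MKR) scheme \cite{MKR} has rate $\binom{b}{t+z}/\binom{b}{t}$, which is optimal under uncoded placement \cite{BE}. Coded placement improves on it and, for $z=2$, comes within a constant factor of the optimum \cite{NR}. Schemes for access sets that form a design or a group divisible design are given in \cite{CWEC}.

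\subsection{Comparing Arbitrary Topologies}
Less is known without symmetry. In \cite{BE}, lower bounds are proved for the rate averaged over ensembles of topologies. Yang {\it et al.} \cite{Yang} consider arbitrary access sets. They construct multicast transmissions with graph neural networks and compare the results numerically with an index coding bound. We know of no earlier scheme with a constant-factor guarantee for all topologies, even for $z=2$ and even relative to PDAs.

\subsection{Contributions}
Under the assumptions above, we prove the following.
\begin{itemize}
\item For every topology, $R^*_{\rm os}$ equals the shadow density $\rho$ of Definition \ref{defrho}, up to a factor depending only on $z$ and $\delta$ (Theorems \ref{thm1} and \ref{thm2}). The lower bound extends to packetwise placement with $L$-sparse delivery, losing a factor $2L-1$.
\item The scheme needs no knowledge of the topology during placement. Such knowledge therefore improves the one-shot rate by at most a constant factor.
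\item For equal caches and any $K$, $b$ and $z$, we find the order of the best one-shot per user rate over all topologies. One explicit topology attains it for all cache sizes allowed by \eqref{assume} (Corollary \ref{corbest}).
\item For equal caches below explicit size thresholds, the scheme is order-optimal in larger classes on two families of networks. On networks defined by bounded-degree polynomials it is order-optimal among all linear schemes of the same characteristic (Theorem \ref{thm3}). On CRD networks it is order-optimal among all schemes (Corollary \ref{corcrd}).
\end{itemize}
We do not claim that $\rho$ is a lower bound for unrestricted schemes on every topology.

Section \ref{sec2} introduces the shadow density and Section \ref{sec3} gives the scheme. The lower bounds are proved in Section \ref{sec4} and applied in Section \ref{sec5}. Section \ref{sec6} discusses what remains open. The Appendix verifies the delivery algorithm.

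\section{SHADOW DENSITY}
\label{sec2}
For $A\subseteq[b]$ let $\gamma_A=\prod_{c\in A}\gamma_c$, with $\gamma_\emptyset=1$.

\begin{defn}[\textbf{Shadow Density}]
\label{defrho}
The {\it shadow} of a set $\cU$ of users, and its weight, are
\begin{align*}
\Delta(\cU)&=\{A: A\subseteq S_u\text{ for some }u\in\cU\},\\
f(\cU)&=\sum_{A\in\Delta(\cU)}\gamma_A .
\end{align*}
The {\it shadow density} of the network is
\begin{equation}
\label{rho}
\rho=\max_{\emptyset\ne\cU\subseteq[K]}\frac{|\cU|}{f(\cU)} .
\end{equation}
\end{defn}

A set $A$ is counted once in $f(\cU)$, however many users contain it. The weight $f(\cU)$ plays the role of the coding gain available to $\cU$. For dedicated caches it is $1+|\cU|\gamma$, the gain of the MaN scheme.

\begin{lem}
\label{lem1}
The shadow density is the least number $\rho'$ for which there are $y_{u,A}\ge0$, indexed by users $u$ and sets $A\subseteq S_u$, with
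\begin{equation}
\label{flow}
\sum_{A\subseteq S_u}y_{u,A}=1\ \ \forall u,\qquad
\sum_{u:A\subseteq S_u}y_{u,A}\le\rho'\gamma_A\ \ \forall A.
\end{equation}
For $\rho'=\rho$ these numbers can be chosen rational.
\end{lem}
\begin{IEEEproof}
Join a source to each user with capacity $1$. Join user $u$ to each $A\subseteq S_u$ with infinite capacity, and join $A$ to a sink with capacity $\rho'\gamma_A$. Solutions of \eqref{flow} are flows of value $K$. The smallest cut whose source side contains exactly the users in $\cU$ has capacity $K-|\cU|+\rho'f(\cU)$. By the max-flow min-cut theorem, a flow of value $K$ exists if and only if $\rho'\ge\rho$. Rational capacities admit a rational maximum flow.
\end{IEEEproof}

Thus $\rho$ and $y$ are found by a linear program with at most $2^zK+1$ variables. In regular networks the next lemma suffices.

\begin{lem}
\label{lem2}
Let the caches be equal. Suppose that, for each $j$, every access set has at least $n_j$ subsets of size $j$ that each lie in the access sets of at most $D_j$ users. Then
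$$\rho\le\Big(\sum_j \gamma^jn_j/D_j\Big)^{-1}.$$
If all access sets have size $z$, and the number of users containing $A\in\Delta([K])$ depends only on $|A|$, then $\rho=K/f([K])$.
\end{lem}
\begin{IEEEproof}
By double counting, $\Delta(\cU)$ has at least $|\cU|n_j/D_j$ members of size $j$. In the second case take $n_j=\binom zj$ and the exact values of $D_j$. The count is then an equality for $\cU=[K]$.
\end{IEEEproof}

\begin{exmp}
Let $b=12$ and $\gamma=1/4$. Six users access the six pairs in $\{1,2,3,4\}$. Four others access $\{5,6\}$, $\{7,8\}$, $\{9,10\}$ and $\{11,12\}$. The first six users have $f=1+\frac44+\frac6{16}=\frac{19}8$, so $\rho\ge\frac{48}{19}$. Let each of them put weight $\frac8{19}$ on $\emptyset$, weight $\frac4{19}$ on each of its caches and weight $\frac3{19}$ on its pair. Let each other user put weight $\frac12$ on each of its caches. This solves \eqref{flow} with $\rho'=\frac{48}{19}$, so $\rho=\frac{48}{19}$. The set of all ten users gives only $\frac{80}{37}$ in \eqref{rho}.
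\end{exmp}

\section{PROPOSED SCHEME}
\label{sec3}
Fix a rational solution $y$ of \eqref{flow} with $\rho'=\rho$. For a fraction $y_{u,A}$ of its request, user $u$ will cancel interference using only the caches in $A$. A small set $A$ is cheap to serve, but many users may compete for it. The flow balances these two effects.

The multicast pattern for sets of one size is that of \cite{MKR}. Different sizes are served separately, as in \cite{BE}, and subsets of access sets are used for designs in \cite{CWEC}. The new element is their selection through \eqref{flow}.

\subsection{Placement Phase}
We use the subfile proportions of decentralized caching \cite{MaN2,WLTL}. File $W_n$ is split into subfiles $W_{n,T}$, $T\subseteq[b]$, of sizes
$$\pi(T)=\prod_{c\in T}\gamma_c\prod_{c\notin T}(1-\gamma_c),$$
measured in files. Cache $c$ stores $W_{n,T}$ for all $n$ and all $T\ni c$, which is a fraction $\gamma_c$ of the library. We take $F$ such that all sizes below are whole numbers of packets.

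\subsection{Delivery Phase}
The server runs {\bf Algorithm 1}. The Appendix shows that it is a valid one-shot delivery.

\begin{algorithm}
\caption{Delivery on an arbitrary topology}
\begin{algorithmic}[1]
\For{each user $u$ and each $T$ with $T\cap S_u=\emptyset$}
\State Split $W_{d_u,T}$ into pieces $V_{u,A,T}$, $A\subseteq S_u$,
\Statex \hspace{1.2em} of sizes $y_{u,A}\,\pi(T)$.
\EndFor
\For{each pair of disjoint sets $A,T\subseteq[b]$}
\State Concatenate the existing pieces $V_{u,A,T}$ over $u$
\Statex \hspace{1.2em} into a (possibly empty) bundle $B_{A,T}$.
\EndFor
\For{$j=0,\dots,z$ and each $U\subseteq[b]$}
\State \textbf{Transmit}, padding shorter bundles with zeros,
$$X_{j,U}=\bigoplus_{A\subseteq U,\ |A|=j}B_{A,U\setminus A}.$$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm1}
On every network whose access sets have size at most $z$, the proposed scheme has rate $R\le(z+1)\rho$.
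\end{thm}
\begin{IEEEproof}
By \eqref{flow}, the bundle $B_{A,U\setminus A}$ has size at most
$$\rho\,\gamma_A\,\pi(U\setminus A)=\rho\,\pi(U)\prod_{c\in A}(1-\gamma_c)\le\rho\,\pi(U).$$
The same bound holds for $X_{j,U}$. Since $\sum_U\pi(U)=1$, each value of $j$ contributes at most $\rho$.
\end{IEEEproof}

For equal caches and integer $t$, the MaN placement may be used instead. Level $j$ then has $\binom b{t+j}$ messages, each of size at most $\rho\gamma^j/\binom bt$. Their total is again at most $\rho$, because $\binom b{t+j}\le(b/t)^j\binom bt$.

\section{LOWER BOUNDS}
\label{sec4}
\subsection{Every Topology}

\begin{thm}
\label{thm2}
Assume \eqref{assume} and $N\ge K$, and put $\theta=2^{z+3}/\delta^2$. Every scheme with packetwise placement and $L$-sparse delivery has
$$R\ \ge\ \frac{\delta\,\rho}{4(2L-1)\,z!\,\theta^z}.$$
In particular, on every such network,
\begin{equation}
\label{main}
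\frac{\delta}{4\,z!\,\theta^z}\,\rho\ \le\ R^*_{\rm os}\ \le\ (z+1)\,\rho .
\end{equation}
\end{thm}

For uncoded placement, the users of one XOR form a set-pair system in the sense of Bollob\'as \cite{Bol}. His inequality bounds their number, but takes no account of the topology. We use a branching argument in the spirit of Erd\H{o}s and Lov\'asz \cite{EL}, with weights adapted to the shadow.

Fix a scheme and a nonempty set $\cU$ of users. Write $\Delta=\Delta(\cU)$, $A+c=A\cup\{c\}$ and $x(A,p)=\sum_{c\in A}x_c(p)$. For $A\in\Delta$ let
$$\Gamma(A)=\{c\notin A: A+c\in\Delta\}.$$
Define weights on $\Delta$, starting from the largest sets, by
\begin{equation}
\label{w}
w(A)=1+\theta\sum_{c\in\Gamma(A)}\gamma_c\,w(A+c).
\end{equation}
Since $\Delta$ is closed under taking subsets, expanding \eqref{w} from $\emptyset$ reaches each $A\in\Delta$ once for every ordering of its elements. Hence
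\begin{equation}
\label{w0}
w(\emptyset)=\sum_{A\in\Delta}|A|!\,\theta^{|A|}\gamma_A\le z!\,\theta^zf(\cU).
\end{equation}

Put $\lambda=2^{z+2}/\delta$, so that $\theta=2\lambda/\delta$. For $u\in\cU$ and a packet $p$, call the pair $(u,p)$ {\it typical} if
\begin{equation}
\label{typ1}
x(S_u,p)\le1-\delta/2
\end{equation}
and, for every $A\subseteq S_u$,
\begin{equation}
\label{typ2}
\sum_{c\in\Gamma(A)}x_c(p)\,w(A+c)\le\lambda\sum_{c\in\Gamma(A)}\gamma_c\,w(A+c).
\end{equation}
A user $v$ that can recover $p$ from its caches must have $x(S_v,p)\ge1$. So if $(u,p)$ is typical, $u$ cannot recover $p$ from its caches. Let $m(u,p)=1-x(S_u,p)$ for typical pairs and $m(u,p)=0$ for all others.

\begin{lem}
\label{lem3}
If $p$ is a uniformly random packet of the library, then $\mathbb{E}\,m(u,p)\ge\delta/4$ for every $u\in\cU$.
\end{lem}
\begin{IEEEproof}
The memory constraint gives $\mathbb{E}\,x_c(p)\le\gamma_c$. By Markov's inequality, \eqref{typ2} fails for a given $A$ with probability at most $1/\lambda$. Let $I$ be the indicator that it fails for some $A\subseteq S_u$. Then $\mathbb{E}I\le2^z/\lambda=\delta/4$. For every $p$,
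$$m(u,p)\ge1-x(S_u,p)-\delta/2-I,$$
because the right side is negative when the pair is not typical. Taking expectations and using \eqref{assume} gives $\mathbb{E}\,m(u,p)\ge\delta-\delta/2-\delta/4$.
\end{IEEEproof}

\begin{lem}
\label{lem4}
Let $\cG\subseteq\cU$, and let $(u,p_u)$ be a typical pair for each $u\in\cG$. Suppose that $v$ can recover $p_u$ from its caches for all distinct $u,v\in\cG$. Then $|\cG|\le w(\emptyset)$.
\end{lem}
\begin{IEEEproof}
For $A\in\Delta$ let $\cG_A=\{u\in\cG:A\subseteq S_u\}$. We show that $|\cG_A|\le w(A)$, by downward induction on $|A|$. This is clear if $\cG_A$ is empty. Otherwise pick $u\in\cG_A$ and put $p=p_u$.

Every other $v\in\cG_A$ has $x(S_v,p)\ge1$. Since $A\subseteq S_u$, \eqref{typ1} gives $x(A,p)\le1-\delta/2$. Therefore
$$\sum_{c\in S_v\setminus A}x_c(p)\ge\delta/2 .$$
For each $c\in S_v\setminus A$ we have $c\in\Gamma(A)$ and $v\in\cG_{A+c}$. Summing over $v$ gives
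\begin{align*}
\frac\delta2\big(|\cG_A|-1\big)
&\le\sum_{c\in\Gamma(A)}x_c(p)\,|\cG_{A+c}|\\
&\le\sum_{c\in\Gamma(A)}x_c(p)\,w(A+c)\\
&\le\lambda\sum_{c\in\Gamma(A)}\gamma_c\,w(A+c),
\end{align*}
by the induction hypothesis and \eqref{typ2}. These sums are empty when $A$ is maximal, which starts the induction. By \eqref{w}, $|\cG_A|\le w(A)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm2}]
Fix distinct demands. For a symbol $\sigma$, let $\cT_\sigma$ be the set of typical pairs $(u,p)$ such that $\sigma$ is usable by $u$ and $p\in P_\sigma$ is a packet of $W_{d_u}$. Different pairs in $\cT_\sigma$ have different packets.

Draw an arc from $(u,p)\in\cT_\sigma$ to another pair $(v,p')\in\cT_\sigma$ if $u$ cannot recover $p'$ from its caches. User $u$ lacks at most $L$ packets of $P_\sigma$, and $p$ is one of them. Each out-degree is therefore at most $L-1$, and the underlying graph has average degree at most $2L-2$. By Tur\'an's theorem it has an independent set of size at least $|\cT_\sigma|/(2L-1)$. Two pairs with the same user are adjacent, so Lemma \ref{lem4} applies to this independent set. Thus
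\begin{equation}
\label{upper}
|\cT_\sigma|\le(2L-1)\,w(\emptyset).
\end{equation}

Next let $(u,p)$ be typical, with $p$ a packet of $W_{d_u}$. Fix the values of all other packets. The only inputs to the decoder of $u$ that can still vary are its cached functions of $p$ and the symbols $\sigma$ with $(u,p)\in\cT_\sigma$. They determine $p$, so
$$\sum_{\sigma:(u,p)\in\cT_\sigma}\ell_\sigma\ge1-x(S_u,p)=m(u,p).$$
Sum over these pairs and use \eqref{upper} and $\sum_\sigma\ell_\sigma\le RF$. This gives
$$\sum_{u\in\cU}\ \sum_{p\text{ in }W_{d_u}}m(u,p)\le(2L-1)\,w(\emptyset)\,RF.$$
Now average over all vectors of distinct demands. Each $d_u$ is uniform on $[N]$, so by Lemma \ref{lem3} the left side has mean at least $|\cU|F\delta/4$. By \eqref{w0},
$$R\ge\frac{\delta}{4(2L-1)\,z!\,\theta^z}\cdot\frac{|\cU|}{f(\cU)}.$$
Maximizing over $\cU$ proves the first claim. Together with Theorem \ref{thm1} it gives \eqref{main}.
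\end{IEEEproof}

The constant in \eqref{main} has not been optimized, but it must decay at least exponentially in $z$. Take the combinatorial network with $b=2z^2$ and $t=z$, for which $\delta=1/2$. Then $f([K])\le e^z$, so $\rho\ge Ke^{-z}$. The MKR scheme has rate at most $K/\binom{2z}z$.

\subsection{All Linear Schemes on Polynomial Networks}
We now drop both the packetwise and the sparsity conditions, for a family of algebraic topologies.

\begin{defn}
Let $1\le s\le z$, and let $g_1,\dots,g_z\in\FF_q[Y_1,\dots,Y_s]$ be nonconstant polynomials of degree at most $D$, with $g_i=Y_i$ for $i\le s$. The {\it polynomial network} has a cache for each $(i,a)\in[z]\times\FF_q$ and a user for each $u\in\FF_q^s$, with
$$S_u=\{(i,g_i(u)):i\in[z]\}.$$
\end{defn}

For $s=z$ this is the CRD network with $r=z$. Linear polynomials give networks whose users are the words of a linear code. These include the group divisible design topologies of \cite{CWEC} that come from linear MDS codes.

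In a {\it linear scheme} over a finite field $\FF$, the library is a vector $W\in\FF^{NF}$. Cache $c$ stores $G_cW$, where $G_c$ has at most $\gamma_c NF$ rows. For demand vector $d$ the server sends $H_dW$, where $H_d$ has at most $RF$ rows. Coding across files and interference alignment are both allowed. User $u$ can decode exactly when
\begin{equation}
\label{dec}
H_dW=0,\ \ G_cW=0\ \ \forall c\in S_u\ \Longrightarrow\ W_{d_u}=0 .
\end{equation}

\begin{thm}
\label{thm3}
Consider a polynomial network with $N\ge K$ and equal caches, where $\gamma\le1/(4szD)$. Every linear scheme over a field with the same characteristic as $\FF_q$ has
$$R\ \ge\ \frac1{4(2szD)^s}\Big(\frac{q}{1+q\gamma}\Big)^s\ \ge\ \frac{\rho}{4(2szD)^s}.$$
\end{thm}

The proof runs the scheme on libraries whose entries are polynomials. It is related to the product bound for the minimum ranks of a graph and its complement, used for index coding in \cite{LS}. We need the multiplicity Schwartz--Zippel lemma \cite{DKSS}: if $Q$ is a nonzero polynomial in $s$ variables and $\Omega$ is a finite subset of the field, the orders of vanishing of $Q$ at the points of $\Omega^s$ sum to at most $|\Omega|^{s-1}\deg Q$.

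\begin{IEEEproof}
The second inequality follows from Lemma \ref{lem2}. Subsets of the first $s$ caches of each user give $n_j=\binom sj$ and $D_j=q^{s-j}$.

Condition \eqref{dec} is a rank condition and survives field extension, so we may assume $\FF\supseteq\FF_q$. Here $K=q^s$ and $t=zq\gamma$. Put $h=\lfloor2sDt\rfloor$, so that $h\le q/2$. Let $E$ be the space of polynomials in $\FF[Y_1,\dots,Y_s]$ of degree at most $h$, and let $\nu=\dim E=\binom{h+s}s$.

{\it Step 1: Interpolation.} Let $\cP$ be the space of vectors $P\in E^{NF}$ such that, for every cache $(i,a)$, all entries of $G_{(i,a)}P$ are divisible by $g_i-a$. Then
\begin{equation}
\label{blind}
G_cP(u)=0\quad\text{for all }P\in\cP,\ u\in\FF_q^s,\ c\in S_u .
\end{equation}
The codimension in $E$ of the multiples of $g_i-a$ is at most the number of monomials with degree in $(h-D,h]$. This is at most
$$D\binom{h+s-1}{s-1}=\frac{Ds\,\nu}{h+s}\le\frac{\nu}{2t}.$$
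The matrices $G_c$ have at most $tNF$ rows in total. Hence $\dim\cP\ge NF\nu/2$.

{\it Step 2: Evaluation.} Write $P=(P_1,\dots,P_N)$ with $P_n\in E^F$, and set
$$\cP_n=\{P_n:P\in\cP,\ P_1=\dots=P_{n-1}=0\}.$$
Then $\sum_n\dim\cP_n=\dim\cP$. Let $r_n$ be the dimension of the span of $\cP_n$ over the field $\FF(Y_1,\dots,Y_s)$. Projection onto some $r_n$ coordinates is injective on that span, so $\dim\cP_n\le r_n\nu$. Therefore $\sum_nr_n\ge NF/2$.

Choose $r_n$ vectors of $\cP_n$ and $r_n$ coordinates that form a matrix with nonzero determinant $Q$. Then $\deg Q\le r_nh$. Suppose that this matrix has rank $r_n-i$ at a point $u$. Column operations over $\FF$ make $i$ columns vanish at $u$, so $Q$ vanishes there to order at least $i$. Let $\cP_n(u)\subseteq\FF^F$ be the space of values of $\cP_n$ at $u$. The multiplicity lemma gives
$$\sum_{u\in\FF_q^s}\dim\cP_n(u)\ge r_nq^s-r_nhq^{s-1}\ge r_nK/2 .$$
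By averaging over vectors of distinct demands, there is one such vector $d$ with
\begin{equation}
\label{goodd}
\sum_u\dim\cP_{d_u}(u)\ge KF/4 .
\end{equation}

{\it Step 3: Comparison of ranks.} Consider the linear map $\Phi(P)=(P_{d_u}(u))_u$ on $\cP$, with the users ordered by increasing $d_u$. If $P_n=0$ for all $n<d_u$, then $\Phi(P)$ is zero at all users before $u$. As $P$ ranges over such vectors, the component of $\Phi(P)$ at $u$ ranges over $\cP_{d_u}(u)$. By this triangular structure and \eqref{goodd}, $\Phi$ has rank at least $KF/4$.

Suppose that $P\in\cP$ and $H_dP=0$. For each user $u$, apply \eqref{dec} to the library $W=P(u)$, using \eqref{blind}. This gives $\Phi(P)=0$. So $\Phi$ factors through $P\mapsto H_dP$, whose image has dimension at most $RF\nu$. Hence $R\ge K/(4\nu)$. Finally,
$$\nu\le(1+h)^s\le(2szD)^s(1+q\gamma)^s,$$
which proves the first inequality.
\end{IEEEproof}

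\section{Performance Comparison}
\label{sec5}
In this section all caches are equal. Table \ref{tab1} lists values of $\rho$ obtained from Lemma \ref{lem2}. By \eqref{main}, each entry is the optimal one-shot rate up to a factor depending only on $z$ and $\delta$.

\begin{table}[t]
\caption{Shadow density of some regular networks.}
\label{tab1}
\centering
\renewcommand{\arraystretch}{2.7}
\begin{tabular}{|c|c|}
\hline
\textbf{Network} & $\rho$\\\hline\hline
Dedicated caches & $\dfrac{K}{1+K\gamma}$\\[.15cm]\hline
CRD network \cite{KMR} & $\dfrac{\binom rzq^z}{\sum_{j\le z}\binom rj(q\gamma)^j}$\\[.15cm]\hline
Combinatorial \cite{MKR} & $\dfrac{\binom bz}{\sum_{j\le z}\binom bj\gamma^j}$\\[.15cm]\hline
\makecell{Blocks of a Steiner\\ system $S(s,z,b)$ \cite{CWEC}} & $\dfrac{K}{\sum_{j<s}\binom bj\gamma^j+K\sum_{j\ge s}\binom zj\gamma^j}$\\[.15cm]\hline
\makecell{Edges of any regular\\ simple graph} & $\dfrac{K}{1+b\gamma+K\gamma^2}$\\[.15cm]\hline
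\end{tabular}
\end{table}

\subsection{The Best Topology}
The per user rate $R/K$ was proposed in \cite{KMR} for comparing topologies. We can now optimize it over all of them.

\begin{cor}
\label{corbest}
Let $b\ge z$, $N\ge K$ and $z\gamma\le1-\delta$. Put
$$G=\sum_{j=0}^z\gamma^j\min\{K,b^j\}.$$
Over all topologies with $K$ users, $b$ caches and at most $z$ caches per user, the least value of $R^*_{\rm os}/K$ is $1/G$, up to a factor depending only on $z$ and $\delta$. One topology attains this order for all such $\gamma$.
\end{cor}
\begin{IEEEproof}
Any shadow has at most $\min\{2^zK,b^j\}$ members of size $j$. Hence $\rho\ge K/(2^zG)$ for every topology.

For the construction, form $z$ classes of $q=\lfloor b/z\rfloor\ge b/(2z)$ caches. Number the users $0,\dots,K-1$. In class $i$, connect user $u$ to cache $\lfloor u/q^{i-1}\rfloor\bmod q$. Two users share their first $j$ caches exactly when they agree modulo $q^j$. So Lemma \ref{lem2} applies with $n_j=1$ and
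$$D_j=\lceil K/q^j\rceil\le 2K/\min\{K,q^j\}.$$
It gives $\rho\le2(2z)^zK/G$. Now apply \eqref{main}.
\end{IEEEproof}

For example, let $t\ge1$ and $b^{j-1}\le K\le b^j$ with $1\le j\le z$. The best one-shot rate then has order
$$\min\{K/t^{j-1},\ \gamma^{-j}\}.$$
Access to more than $j$ caches changes only the constant.

\subsection{Comparison with the CRD Scheme}
For a set $C$ of caches let $n(C)$ be the number of users with $S_u\subseteq C$. The cut-set argument of \cite{MaN} shows that every scheme satisfies
\begin{equation}
\label{cut}
R\ge n-\frac{|C|\,M}{\lfloor N/n\rfloor}\qquad\text{for }1\le n\le n(C).
\end{equation}
Indeed, these caches and $\lfloor N/n\rfloor$ suitable broadcasts determine $n\lfloor N/n\rfloor$ files. On CRD networks this standard bound already has the order of $\rho$.

\begin{cor}
\label{corcrd}
On a CRD network with $N\ge K$ and $\gamma\le1/(4z)$, every scheme, linear or not, has $R\ge\rho/(2(8ez)^z)$.
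\end{cor}
\begin{IEEEproof}
Let $a=\min\{b,\lfloor1/(4\gamma)\rfloor\}$. Then $a\ge z$ and $a/b\ge1/(8(1+t))$. By averaging, some set $C$ of $a$ caches has
$$n(C)\ge K\binom az\Big/\binom bz\ge K\Big(\frac a{eb}\Big)^z .$$
Since $\lfloor N/n\rfloor\ge N/(2n)$, \eqref{cut} gives
$$R\ge\frac{n(C)}2\ge\frac{K}{2(8e(1+t))^z}.$$
On the other hand, $\binom rj\ge\binom zj(r/z)^j$. Table \ref{tab1} therefore gives $\rho\le K/(1+t/z)^z\le z^zK/(1+t)^z$.
\end{IEEEproof}

The affine plane networks of \cite{KMR} have $z=2$, $r=q+1$ and $\gamma=1/q$. Their optimal rate is thus $\Theta(q^2)$. The scheme of \cite{KMR} has rate $q(q+1)(q-1)^2/8$, although with much smaller subpacketization. Lower rates than those of \cite{KMR} on CRD networks were obtained earlier in \cite{CWEC}.

\subsection{Comparison with the Cut-Set Bound}
On sparser networks, Theorems \ref{thm2} and \ref{thm3} go well beyond \eqref{cut}. Let $\gamma=1/k$ for an integer $k$. The right side of \eqref{cut} is at most $n(1-|C|/k)$, so the cut-set bound never exceeds $\max_{|C|\le k}n(C)$.

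\begin{exmp}
\label{exgirth}
Let $k\ge4$. Take the caches and the users to be the vertices and the edges of a $k$-regular graph of girth greater than $k$. Any $k$ vertices span a forest, so the cut-set bound is less than $k$. By Table \ref{tab1}, $1/\rho=1/K+3/k^2$, and $K\ge k^2/2$. Hence $R^*_{\rm os}=\Theta(k^2)$.
\end{exmp}

The next example shows that a polynomial gap can persist without the one-shot restriction.

\begin{exmp}
Let $k\ge64$, and let $q$ be a prime that is sufficiently large in terms of $k$. Take the polynomial network with
$$(g_1,g_2,g_3,g_4)=(Y_1,\ Y_2,\ Y_1+Y_2,\ Y_1Y_2).$$
By Theorems \ref{thm1} and \ref{thm3}, the best linear rate in characteristic $q$ is $\Theta(k^2)$. We show that the cut-set bound is $O(k^{15/8})$, by the sum-product argument of Elekes \cite{Ele}. We use a special case of the Cartesian product theorem of Stevens and de Zeeuw \cite{SdZ}: if $k^3\le c_0q^2$ for a suitable absolute constant $c_0>0$, then a $k\times k$ Cartesian product and $k^2$ lines in $\FF_q^2$ have $O(k^{11/4})$ incidences.

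Let $|C|\le k$, and let $C_i\subseteq\FF_q$ label the caches of $C$ in class $i$. Let $n'$ be the number of users $(\alpha,\beta)$ with $\beta\ne0$ and all caches in $C$. By the Cauchy--Schwarz inequality, there are at least $n'^2/k$ ordered pairs $(\alpha,\beta)$, $(\alpha,\beta')$ of such users. For each pair, the point $(\alpha+\beta,\alpha\beta')\in C_3\times C_4$ lies on the line $Y_2=\beta'(Y_1-\beta)$. There are at most $k^2$ such lines, and different pairs give different incidences. Thus $n'^2/k=O(k^{11/4})$, and $n(C)\le n'+k=O(k^{15/8})$.
\end{exmp}

\section{Discussion}
\label{sec6}
For bounded access degree, $N\ge K$ and accessible memory bounded away from the library size, the optimal one-shot rate of every multi-access network is its shadow density, up to a constant factor. Beyond a constant factor, such schemes gain nothing from tailoring the placement to the topology or from MDS coding of individual packets. The topology matters through the number of distinct subsets of caches that each group of users can reach.

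The main remaining question is whether $\rho$ also gives the order of the unrestricted optimum on every topology. Theorem \ref{thm3} and Corollary \ref{corcrd} support this, but we do not know the answer for Example \ref{exgirth}, even for linear schemes. With packetwise placement, Theorem \ref{thm2} shows that a rate of $\rho/B$ requires some user to decode from symbols containing $\Omega(B)$ packets unknown to it, for fixed $z$ and $\delta$.

Two quantitative matters are also open. For fixed $\delta$, the lower-bound constant in \eqref{main} is $2^{-O(z^2)}$, while our example only forces it to be $2^{-\Omega(z)}$. The subpacketization of the proposed scheme is exponential in the number of caches, and we have not tried to reduce it.

\appendix
\begin{center}
\bf{Correctness of Algorithm 1}
\end{center}

\begin{lem}
\label{lem5}
If $A\subseteq S_u\cap U$ and $|A|=j$, then user $u$ has in its caches every bundle of $X_{j,U}$ other than $B_{A,U\setminus A}$.
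\end{lem}
\begin{IEEEproof}
Let $A'\subseteq U$ be another set of size $j$, and pick $c\in A\setminus A'$. The bundle $B_{A',U\setminus A'}$ consists of parts of subfiles with index $U\setminus A'$. This index contains $c$, so these subfiles are stored in cache $c\in S_u$.
\end{IEEEproof}

\begin{lem}
For every demand vector, each user recovers its file from {\bf Algorithm 1}, and the delivery is $1$-sparse.
\end{lem}
\begin{IEEEproof}
User $u$ reads $W_{d_u,T}$ from its caches if $T$ meets $S_u$. Otherwise each $A\subseteq S_u$ is disjoint from $T$, and the piece $V_{u,A,T}$ lies in the bundle $B_{A,T}$ of $X_{|A|,\,T\cup A}$. By Lemma \ref{lem5} the user can remove all other bundles from this message. These pieces make up $W_{d_u,T}$, because $\sum_Ay_{u,A}=1$.

Regard each packet position of each message $X_{j,U}$ as one symbol. It is the sum of at most one packet from each bundle. In every symbol used above, the user has all of these packets but one in its caches.
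\end{IEEEproof}

\end{document}
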